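# Calibration against wild test functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic on-line predictor can make its residuals almost orthogonal to every function of its own predictions that is Hölder continuous of order $s\le1/2$. Vovk's Banach-space algorithm does this with average error $O(N^{-s+\epsilon})$ after $N$ rounds. We determine the optimal exponent for every such $s$, as an explicit transform of the growth exponent of the sign-preservation game. The Banach-space exponent is optimal exactly when $s$ is at least a critical value, which lies between $0.176$ and $0.291$. As $s\to0$, the optimal exponent is asymptotic to $1/\log_2(1/s)$ rather than $s$.

## 1 Introduction

Suppose labels $y_n\in[-1,1]$ of objects $x_n\in[0,1]$ are predicted by numbers $\mu_n$. Vovk's theorem on competing with wild prediction rules [12] rests on two properties of the residuals $r_n=y_n-\mu_n$. The first, resolution, says that $\sum r_nf(x_n)$ is small even for very irregular $f$. The second, calibration, says that $\sum r_nf(\mu_n)$ is small, and is needed only for $f(\mu)=\mu$. We ask what happens when the wild function is moved from the first sum to the second.

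Theorem 2 of [12] treats the two sums alike. For functions that are Hölder continuous of order $s\le1/2$, it bounds both by $O(N^{1-s+\epsilon})$. For resolution this exponent is optimal: Reality can space $N$ objects evenly, make every $|r_n|\ge1$, and take $f(x_n)=\pm N^{-s}$. (For the corresponding minimax regret, see [11].) That argument fails for calibration, because Predictor chooses where $f$ is evaluated and can return to an old prediction to cancel the error made there. He cannot cancel everything, since deterministic calibration against discontinuous functions is impossible [9].

Deterministic calibration against continuous functions goes back to Kakade and Foster [7]. For Lipschitz functions the optimal cumulative error is of order $\sqrt N$ [1, 6]. For $s<1/2$ we know of no earlier upper bound with an exponent better than Vovk's, and no lower bound with an exponent above $1/2$.

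The closest work in method concerns a different problem, in which Predictor randomizes, Reality does not see the current prediction, and all bounded test functions are allowed. Qiao and Valiant [10] introduced the sign-preservation game to study it. After [3, 4, 2], Zou [13] and Noarov [8] showed that this game determines the exponent of that problem.

We will see that the same game, through a different formula, determines ours. For moderately wild functions nothing improves on the exponent given by Banach-space geometry. For very wild functions, the number of rounds needed to reach average error $\epsilon$ falls from about $\epsilon^{-1/s}$ to about $\epsilon^{-\log_2(1/s)}$.

## 2 Main result

Objects play no role, so the protocol is:

> FOR $n=1,2,\dots$:
> &emsp;Predictor chooses $\mu_n\in[-1,1]$.
> &emsp;Reality, having seen $\mu_n$, chooses $y_n\in[-1,1]$.
> END FOR.

Fix $s\in(0,1/2]$. For $f:[-1,1]\to\mathbb R$ put
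$$\|f\|_s:=\max\Bigl(\sup|f|,\ \sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^s}\Bigr),
\qquad
\mathrm{Cal}_N:=\sup_{\|f\|_s\le1}\sum_{n=1}^Nr_nf(\mu_n).$$
Let $p(s)$ be the infimum of the $p\ge1$ for which some prediction algorithm guarantees, with some constant $C$,
$$\mathrm{Cal}_N\le CN^{1-1/p}\quad\text{for all }N. \tag{1}$$

Take $1/p<s'<s$, and apply Theorem 2 of [12] to the mapping that sends $\mu$ to the evaluation functional at $\mu$ on $W^{s',p}([-1,1])$. This mapping is continuous by the Sobolev imbedding theorem, and $W^{s,\infty}$ imbeds in $W^{s',p}$. Hence
$$p(s)\le1/s. \tag{2}$$

### The sign-preservation game

A word $\theta_1\dots\theta_\tau$ over $[k]:=\{1,\dots,k\}$, of unknown length $\tau\le m$, is revealed letter by letter. Labeler attaches a sign to each letter on seeing it. A plus *survives* if all later letters are strictly larger, and a minus survives if all later letters are strictly smaller. Let $S(k,m)$ be the least bound on the number of survivors that a deterministic Labeler can guarantee.

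For a random word, let $\pi_t$ be the smaller of the conditional probabilities, given $\theta_1,\dots,\theta_t$, that a plus and that a minus at position $t$ would survive. Let $U(k,m)$ be the maximum of $\mathbb E\sum_{t\le\tau}\pi_t$ over random words of length at most $m$. Then
$$1\le U(k,m)\le S(k,m)\le2U(k,m).$$
For the last inequality, the minimax theorem gives a randomized Labeler with at most $U(k,m)$ expected survivors on every word. Taking his more probable sign at each prefix at most doubles this bound.

This argument is from [13, §3.1]. The same inequalities are proved there for the game "with reuse" of [3], so the two games have the same exponents. The same section shows that, for $a\ge0$,
$$b(a):=\lim_{k\to\infty}\log_kU(k,\lfloor k^a\rfloor)=\sup_{k\ge2}\log_kU(k,\lfloor k^a\rfloor), \tag{3}$$
and that $b$ is continuous and concave, with $0\le b(a)\le a$. Apart from (2), these are the only outside facts used in proving the theorem. We write
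$$d(a):=a-b(a),$$
so that the surviving fraction of $k^a$ signs is about $k^{-d(a)}$.

### Main theorem

**Theorem 1.** *For every $s\in(0,1/2]$,*
$$p(s)=1+\max_{s\le a\le1}\ \frac{a-s}{\max(s,d(a))}. \tag{4}$$

The proof occupies §§4–6. Informally, Reality moves a threshold through $k^a$ of $k$ locations, making residuals positive to its left and negative to its right. If Predictor does not follow it, his average error is about $k^{-\max(s,d(a))}$. If he does, he leaves at each location a remainder that Reality never lets him cancel exactly, and these remainders cost $k^{a-s}$ in total. Formula (4) describes the longest horizon on which both threats are effective.

## 3 Implications

### When the Banach-space exponent is optimal

**Corollary 1.** *Let $s^*:=1-b(1)$. Then $p(s)=1/s$ for $s^*\le s\le1/2$, and $p(s)<1/s$ for $s<s^*$.*

*Proof.* The ratio in (4) is at most $(1-s)/s$, with equality exactly when $a=1$ and $d(1)\le s$. The maximum is attained, by continuity. ∎

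The function $b$ is not known exactly, but existing bounds locate $s^*$. Zou [13, Theorem 2] proves $b(1)>0.7092$, with computer assistance. He also shows that the exponent of randomized calibration is $\max_a(1+b(a))/(2+a)$, and Noarov [8] bounds that exponent by $200/329$. Thus $b(1)\le271/329$, and
$$0.176<s^*<0.291.$$

The bound $b(a)\le47/1750+6a/7$ of [13, Theorem 2] gives $a\le7d(a)+0.188$. Therefore $p(s)\le7+0.188/s$ for $s\le0.188$. For example, $p(0.01)<26$, whereas (2) gives $100$.

### Very wild functions

**Corollary 2.** *As $s\to0$, $\;p(s)=\log_2(1/s)+O(\log\log(1/s))$.*

*Proof.* Let $a_s$ be the largest $a\le1$ with $d(a)\le s$. For $s<s^*$ we have $d(a_s)=s$. Since $d$ is convex and $d(0)=0$, the ratio $a/d(a)$ is non-increasing. So (4) gives
$$a_s/s\le p(s)\le1+a_s/s.$$
By [13, Theorem 4], $a/d(a)=\log_2(1/a)+O(\log\log(1/a))$ as $a\to0$. In particular, $a_s\to0$ and $\log_2(1/a_s)=\log_2(1/s)+O(\log\log(1/s))$. Substitute $a=a_s$. ∎

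### Competing with wild corrections

**Corollary 3.** *For $p>p(s)$ there are a prediction algorithm and a constant $C$ such that, for all $N$ and all $D:[-1,1]\to\mathbb R$,*
$$\frac1N\sum_{n=1}^N(y_n-\mu_n)^2\le\frac1N\sum_{n=1}^N\bigl(y_n-D(\mu_n)\bigr)^2+C(\|D\|_s+1)N^{-1/p}.$$

*Proof.* The difference of the two losses on round $n$ is at most $2r_n(D(\mu_n)-\mu_n)$. Apply (1) to $f(\mu)=D(\mu)-\mu$. ∎

## 4 More about random words

Call a random word of bounded length an *$A$-walk* if always $\pi_t\ge1/A$. (Such words appear in the oblivious lower bound of [3].) It is enough to check the two survival probabilities given more information about the past, since we can then average. In particular, deleting letters by a rule that looks only at the past and present preserves the property.

### Walks without repetitions

**Lemma 1.** *Let $a\in(0,1]$ and $\eta>0$. For arbitrarily large $k$ there is a $k^{d(a)+\eta}$-walk over $[k]$ that is never empty, never repeats a letter, and has mean length at least $k^{a-\eta}$.*

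*Proof.* Take a large $\ell$, put $m:=\lfloor\ell^a\rfloor$, and take a random word attaining $U:=U(\ell,m)$.

First we prune the word, as in [2]. Let $\lambda(x)\le m$ be the expected number of $t$ with $\pi_t\ge x$. Since $\int_0^1\lambda=U\ge1$, we have $\int_{1/(2m)}^1\lambda\ge U/2$. Hence some $x$ satisfies $x\lambda(x)\ge U/(2\ln2m)$. Keeping only the letters with $\pi_t\ge x$ gives a $(1/x)$-walk of mean length $\lambda(x)$.

Next put $q:=\lfloor m/\lambda(x)\rfloor$. Concatenate independent copies of this walk, their number being uniform on $[q]$. The current copy is always the last with conditional probability at least $1/q$. We obtain an $A$-walk of mean length $\nu\in[m/2,m]$, where by (3)
$$A=q/x\le2m\ln(2m)/U=\ell^{d(a)+o(1)}.$$
Add a common shift, uniform on $[\ell]$, to all letters. The alphabet is now $[2\ell]$, and the number $Y_i$ of occurrences of $i$ satisfies $\mathbb EY_i\le\nu/\ell\le1$.

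Finally, form the $L$th power of this walk: replace each occurrence of a letter by an independent copy of the $(L-1)$th power, prefixing the letter to each of its entries. This is an $A^L$-walk over $[2\ell]^L$, ordered lexicographically. Let $X_w$ count the occurrences of $w$. Then $\mathbb EX_w\le1$, $\sum_w\mathbb EX_w=\nu^L$, and
$$\mathbb EX_{iw}^2\le\mathbb EY_i\,\mathbb EX_w^2+\mathbb EY_i^2\,(\mathbb EX_w)^2.$$
So $Q_L:=\sum_w\mathbb EX_w^2$ satisfies $Q_L\le\nu Q_{L-1}+C\nu^{L-1}$, where $C:=\sum_i\mathbb EY_i^2$. This gives $Q_L\le(1+CL)\nu^L$. By the Cauchy–Schwarz inequality, the expected number of distinct letters is at least
$$\nu^{2L}/Q_L\ge\nu^L/(1+CL).$$

Keep only first occurrences, and condition on the word being non-empty. The conditioning does not change any $\pi_t$ or decrease the mean length. Taking first $\ell$ and then $L$ large proves the lemma with $k=(2\ell)^L$. ∎

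### A function whose expectation follows the walk

**Lemma 2.** *For every $A$-walk over $[k]$ there is a function $g:[k]\to[1-2A,2A-1]$, determined by the word, such that for $t\le\tau$*
$$\mathbb E\bigl(g(i)\mid\theta_1,\dots,\theta_t\bigr)\quad
\begin{cases}\ge1&\text{if }i<\theta_t,\\=0&\text{if }i=\theta_t,\\\le-1&\text{if }i>\theta_t.\end{cases}$$

*Proof.* Fix $i$. Pad the word with blanks, and write $\mathbb E_t$ for expectation given its first $t$ symbols. Let $P_t^+$ and $P_t^-$ be the corresponding probabilities that all of $\theta_t,\dots,\theta_\tau$ are, respectively, larger and smaller than $i$. Both equal $1$ for $t>\tau$. Define
$$I_t:=\begin{cases}
[1,\ 2AP_t^+-1]&\text{if }\theta_t>i,\\
\{0\}&\text{if }\theta_t=i,\\
[1-2AP_t^-,\ -1]&\text{if }\theta_t<i,\\
[1-2A,\ 2A-1]&\text{if }t>\tau.
\end{cases}$$
These intervals are non-empty by the definition of an $A$-walk. In all four cases $\max I_t\ge2AP_t^+-1$ and $\min I_t\le1-2AP_t^-$. Hence
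$$\bigl[\mathbb E_t\min I_{t+1},\ \mathbb E_t\max I_{t+1}\bigr]
\supseteq\bigl[1-2A\,\mathbb E_tP^-_{t+1},\ 2A\,\mathbb E_tP^+_{t+1}-1\bigr]\supseteq I_t.$$
For the last inclusion, note that $\mathbb E_tP_{t+1}^+=P_t^+$ if $\theta_t>i$, and symmetrically if $\theta_t<i$. If $\theta_t=i$, both expectations are at least $1/A$. If $t>\tau$, both are $1$.

Choose $g_1\in I_1$. Given $g_t\in I_t$, some convex combination $g_{t+1}$ of the endpoints of $I_{t+1}$, with coefficients known at time $t$, satisfies $\mathbb E_tg_{t+1}=g_t$. Let $g(i)$ be the value of this martingale at a fixed time exceeding every possible $\tau$. ∎

## 5 Proof of Theorem 1: the lower bound

### Preventing exact cancellation

**Lemma 3.** *Let $\delta\in(0,1]$. Suppose the sign of each $r_n$ is prescribed, but Reality may choose $|r_n|\in[1/4,1/2]$. She can ensure that*
$$\mathrm{Cal}_N\ge c_0\delta^sP$$
*whenever $P$ of the first $N$ predictions are at mutual distances at least $\delta$. Here $c_0>0$ is an absolute constant.*

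*Proof.* For $j\ge0$ put $h_j:=2^{-j}\delta$ and $\kappa_j:=1/(16(j+1)^2)$. Split the predictions made so far into *$j$-clusters* by cutting at every gap of length at least $h_j$. The *mass* of a cluster is the sum of the residuals of its predictions.

Reality keeps the absolute mass of every $j$-cluster at least $\kappa_j$, for all $j$. On round $n$ only the clusters containing $\mu_n$ need attention, as the others are unchanged. They forbid a set of values of $r_n$ of measure at most $2\sum_j\kappa_j=\pi^2/48<1/4$. So a choice is available.

Let $q_j$ be the number of $j$-clusters. Take the function equal to the sign of the mass on each $j$-cluster, linear in between and constant outside. Its norm is at most $2h_j^{-s}$, so $q_j\le2\,\mathrm{Cal}_N/(\kappa_jh_j^s)$.

A $0$-cluster of diameter $D$ contains at most $1+D/\delta$ of the $P$ points. For $j\ge1$, fewer than $q_j$ gaps have length in $[h_j,2h_j)$. Therefore
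$$P\le q_0+\sum_{j\ge1}2^{1-j}q_j\le64\,\delta^{-s}\,\mathrm{Cal}_N\sum_{j\ge0}(j+1)^22^{-j/2}.\qquad∎$$

### A random threshold and its test function

Fix a non-empty $A$-walk over $[k]$ without repetitions, of mean length $\nu$. For an integer $L\ge1$ put
$$B:=\max\bigl(2A,(2k)^s\bigr),\qquad\delta:=(2k)^{-L}.$$

To each string $v$ over $[k]$ of length less than $L$, attach an independent copy of the walk and its function $g^v$ from Lemma 2. Traverse the tree of strings depth first, visiting the children of $v$ listed by its walk, in that order. This gives a sequence of $T$ distinct leaves in $[k]^L$, with $\mathbb ET=\nu^L$.

For every leaf $w=(i_1,\dots,i_L)$ define a *node* $x(w)\in[-1/2,1/2]$, and a value at that node, by
$$x(w):=-\frac12+\sum_{j=1}^L\frac{2i_j-2}{(2k)^j},\qquad
f(x(w)):=\sum_{j=1}^LB^{L-j}g^{i_1\dots i_{j-1}}(i_j).$$
Extend $f$ linearly between neighbouring nodes, and by constants outside them.

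Since $|g^v|\le B-1$, the terms after the $j$th contribute at most $B^{L-j}-1$ in absolute value. If two leaves first differ at position $j$, their values differ by at most $2B^{L-j+1}$. Their nodes are in lexicographic order and at distance at least $(2k)^{-j}\ge B^{-j/s}$. Linear interpolation at most triples a Hölder constant, so
$$\|f\|_s\le6B^{L+1}. \tag{5}$$

Suppose the traversal has reached $w$. Let $\bar f$ be the conditional expectation of $f$ given the leaves visited so far. This conditioning reveals prefixes of the walks on the path to $w$, and whole walks off that path, so the copies remain independent.

Consider a leaf $w'$ that first differs from $w$ at position $j$. By Lemma 2, the first $j-1$ terms of $\bar f(x(w'))$ vanish. The $j$th has absolute value at least $B^{L-j}$ and the sign of $x(w)-x(w')$, so it exceeds the remaining terms by at least $1$. Thus
$$\bar f\ge1\text{ at nodes left of }x(w),\qquad\bar f(x(w))=0,\qquad\bar f\le-1\text{ at nodes right of }x(w). \tag{6}$$

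### Reality's strategy

Suppose an algorithm guarantees (1). Reality spends a *stage* of $M:=\lceil B^L\delta^s\rceil\le2B^L\delta^s$ rounds at each visited leaf $w$. She makes $r_n$ positive if $\mu_n\le x(w)$ and negative otherwise, choosing its size by Lemma 3. The labels lie in $[-1,1]$ because $|x(w)|\le1/2$. All moves in a stage are determined by the leaves visited so far.

Call a stage a *hit* if $x(w)$ is a nearest node to at least one of its predictions. Let $H$ be the number of hits. By (6), $r_n\bar f(\mu_n)\ge0$ always, and $r_n\bar f(\mu_n)\ge1/8$ throughout a stage that is not a hit. Taking expectations stage by stage and using (5), we get
$$\mathbb E\,\mathrm{Cal}_{MT}\ge\frac{M\,\mathbb E(T-H)}{48B^{L+1}}\ge\frac{\delta^s}{48B}\,\mathbb E(T-H).$$

The hits occur at distinct nodes, and nodes are at least $\delta$ apart. Order the hits by position and take a witnessing prediction from every other one. These predictions are at least $\delta$ apart, so Lemma 3 gives $\mathrm{Cal}_{MT}\ge c_0\delta^sH/2$.

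Combining the two bounds with (1) and Jensen's inequality,
$$c\,\delta^s\nu^L\le\mathbb E\,\mathrm{Cal}_{MT}\le C\bigl(2B^L\delta^s\nu^L\bigr)^{1-1/p},$$
where $c>0$ does not depend on $L$. Taking $L$th roots and letting $L\to\infty$ gives
$$\nu(2k)^{-s}\le B^{p-1}.$$
Apply this to the walks of Lemma 1, and let $k\to\infty$ and then $\eta\to0$. We obtain $a-s\le(p-1)\max(s,d(a))$, which is the lower bound in (4). ∎

**Remark.** Lemma 3 uses real-valued labels, and we do not claim (4) for labels in $\{-1,1\}$. Corollaries 1 and 2 do hold for such labels.

To see this, take $M=1$. Double the values of $f$ at the nodes and add independent fair signs $\xi_w$; the norm remains $O(B^L)$. At leaf $w$, Reality draws $\xi_w$ after seeing $\mu_n$, includes it in the conditioning, and lets $y_n$ be the sign of $\bar f(\mu_n)$. Then $r_n\bar f(\mu_n)\ge0$ always. With probability at least $1/2$ we have $\xi_w(x(w)-\mu_n)\ge0$, and in that case $r_n\bar f(\mu_n)\ge1/2$.

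Hence $\mathbb E\,\mathrm{Cal}_T\ge c(\nu/B)^L$, which forces $\nu\le B^p$. By Lemma 1, the exponent for binary labels lies between $a_s/s$ and $p(s)$.

## 6 Proof of Theorem 1: the upper bound

Let $p_0$ be the right-hand side of (4). By (2) we may assume $p_0<1/s$. Fix $p\in(p_0,1/s)$ and a large horizon $N$, and put $\epsilon:=N^{-1/p}$. We will keep the error $O(\epsilon N\log N)$ at all times up to $N$, with constants depending only on $s$ and $p$. This suffices, since the error is subadditive and we can restart with doubling horizons.

Two ingredients are borrowed. Running one sign game per scale, and cancelling old errors before making new ones, follows [3, 4]. Predicting at a change of sign follows [5, 12]. The additional device is to pass the remainder of each cancellation to a nearby account, with a sign fixed in advance.

### Scales

Let $J_0$ be the least integer with $2^{J_0(1-s)}\ge\epsilon N$, and $J$ the largest with $2^{Js}\le1/\epsilon$. Since $1<p<1/s$, we have $1\le J_0\le J$ for large $N$. For $J_0\le j\le J$ put
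$$M_j:=2^{-js}/\epsilon\ge1,\qquad m_j:=N/M_j=\epsilon N2^{js}\le2^j.$$

**Lemma 4.** *For $J_0\le j\le J$, we have $M_j\,S(2^j,\lfloor m_j\rfloor)\le2\epsilon N$. In particular, $M_j\le2\epsilon N$.*

*Proof.* Write $m_j=2^{ja}$, so that $a\in(s,1]$ and $2^{j(a-s)}=\epsilon^{1-p}$. As $p>p_0$,
$$\max(s,d(a))>\frac{a-s}{p-1}=\frac{\log_2(1/\epsilon)}j\ge s.$$
Hence $2^{-jd(a)}<\epsilon$. By (3), $S(2^j,\lfloor m_j\rfloor)\le2m_j2^{-jd(a)}\le2\epsilon m_j$. ∎

### The algorithm

Put $K:=2^J$ and $z_i:=-1+2i/K$. *Cell* $k\in[K]$ lies between $z_{k-1}$ and $z_k$. For $0\le j\le J$, group the cells into $2^j$ equal consecutive *$j$-blocks*. For each $j\ge J_0$ we run an optimal Labeler for words of length at most $m_j$ whose letters are the $j$-blocks, extended arbitrarily to longer words.

Each cell is empty or holds one *account*. An account has a sign $\sigma$, a level $j\in[J_0,J]$, and a balance within $2$ of its *nominal value* $5\sigma M_j$. All positive accounts will lie to the left of all negative ones.

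We also keep a Euclidean vector $G$ indexed by the $j$-blocks with $j\le J_0$. Let $\Phi(k)$ be the indicator vector of those blocks that contain cell $k$. Initially $G=0$ and there are no accounts.

Play is divided into *epochs*, during each of which the prediction is constant. Let $Z$ be the running sum of the residuals in the current epoch; it changes by at most $2$ per round. An epoch ends when an operation of one of two kinds is triggered.

**Opening an empty cell $k$.** Let $j\ge J_0$ be least such that the $j$-block of $k$ contains no account of level $j$. (The value $j=J$ qualifies.) Let $\sigma$ be the sign that Labeler $j$ would give this block as his next letter.

The operation has *direction* $\sigma$ and is triggered when $\sigma Z\ge5M_j$. The block is then appended to that Labeler's word. Cell $k$ receives an account of sign $\sigma$, level $j$ and balance $Z$.

**Closing an account of sign $\sigma$ and balance $\beta$ in cell $k$.** Among the $j$-blocks with $j\ge J_0$ that contain both $k$ and another account, take the smallest. Choose one such other account in it as the *heir*. Pick $e\in\{-1,1\}$ whose product with the heir's excess over its nominal value is non-positive. If there is no heir, pick $e$ with $e\langle G,\Phi(k)\rangle\le0$.

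The operation has direction $-\sigma$ and is triggered when $\sigma(\beta+Z-e)\le1$. This inequality fails at $Z=0$, because $|\beta|\ge3$. When it first holds, the *remainder* $\rho:=\beta+Z$ therefore satisfies $|\rho-e|\le1$, that is,
$$e\rho\in[0,2]. \tag{7}$$
The account is removed and $\rho$ is added to the heir's balance, which by (7) stays within $2$ of its nominal value. If there is no heir, $\rho\Phi(k)$ is added to $G$.

> FOR each epoch:
> &emsp;Let $u$ be the cell of the rightmost positive account ($0$ if none).
> &emsp;Let $v$ be the cell of the leftmost negative account ($K+1$ if none).
> &emsp;Assign closing to $u$ and $v$, and opening to each cell between them.
> &emsp;Find $i\in\{u,\dots,v-1\}$ such that $i$ has direction $-$ and $i+1$ has direction $+$.
> &emsp;Predict $z_i$ until the operation at $i$ or at $i+1$ is triggered, and perform it.
> END FOR.

The fictitious cells $0$ and $K+1$ have directions $-$ and $+$ and are never triggered. The index $i$ exists because $u$ has direction $-$ and $v$ has direction $+$. Accounts are opened only between $u$ and $v$, so the order of their signs is maintained.

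Each trigger is a threshold for $Z$ whose sign is the direction of the operation and whose size is at most $7M_{J_0}$. Residuals are non-negative at $z_0=-1$ and non-positive at $z_K=1$. So an unfinished epoch always has $|Z|\le7M_{J_0}=O(\epsilon N)$.

### Counting accounts

**Lemma 5.** *At every time up to $N$, and for $J_0\le j\le J$:*

*(a) at most $S(2^j,\lfloor m_j\rfloor)$ accounts of level $j$ are open;*

*(b) only $O(m_j)$ closings have left their $j$-block with no account of any level.*

*Proof.* An opening of level $j$ takes at least $M_j$ rounds, so there are at most $m_j$ of them.

While a positive account of level $j$ is open, every later opening is to its right. Every later opening of level $j$ is also in a different $j$-block. Its sign is therefore a survivor in the word of Labeler $j$. Negative accounts are symmetric, which proves (a).

An account opened in an entirely empty $j$-block has level at most $j$. A block cannot become empty more often than it ceases to be empty. So the count in (b) is at most $\sum_{i=J_0}^jm_i=O(m_j)$. ∎

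### Bounding the error

Let $\|f\|_s\le1$. Discard the unfinished epoch. In each completed epoch, replace the prediction by $z_k$, where $k$ is the cell operated on. This changes $\sum r_nf(\mu_n)$ by at most $O(\epsilon N)+2N(2/K)^s=O(\epsilon N)$. By induction over the epochs, the resulting sum equals
$$\sum_{\text{open accounts}}\beta f(z_k)
+\sum_{\substack{\text{closings with}\\\text{an heir}}}\rho\,\bigl(f(z_k)-f(z_{k'})\bigr)
+\sum_{\substack{\text{closings with}\\\text{no heir}}}\rho f(z_k), \tag{8}$$
where $k'$ is the heir's cell.

*First sum.* An account of level $j$ has $|\beta|\le7M_j$. By Lemmas 4 and 5(a), each level contributes at most $14\epsilon N$.

*Second sum.* Suppose the smallest block containing $k$ and $k'$ is a $(j-1)$-block, where $J_0<j\le J$. The term is then $O(2^{-js})$. By the choice of the heir, this closing empties the $j$-block of $k$. By Lemma 5(b), each $j$ contributes $O(m_j2^{-js})=O(\epsilon N)$.

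*Third sum.* Each of these closings empties a $J_0$-block, so there are $O(m_{J_0})$ of them. By (7) and the choice of $e$, each increases $\|G\|^2$ by at most $4(J_0+1)$. Hence $\|G\|^2=O(J_02^{J_0})$.

Replace each $z_k$ by the right endpoint of its $J_0$-block, at a total cost of $O(m_{J_0}2^{-J_0s})=O(\epsilon N)$. The value of $f$ at that endpoint is $\langle c,\Phi(k)\rangle$, where $c_I$ is the difference between the values of $f$ at the right endpoints of the block $I$ and of its parent. (For the $0$-block, $c_I=f(1)$.) For a $j$-block we have $|c_I|\le2\cdot2^{-js}$. Since $s\le1/2$, this gives $\|c\|^2=O(J_02^{J_0(1-2s)})$. The sum has now become
$$\langle c,G\rangle=O\bigl(J_02^{J_0(1-s)}\bigr)=O(\epsilon N\log N).$$

There are $O(\log N)$ levels, so (8) is $O(\epsilon N\log N)$ uniformly in $f$. Letting $p\downarrow p_0$ completes the proof of Theorem 1. ∎

The optimal Labelers can be found by finite search. We make no claim about computational efficiency.
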